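\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{tv}}}
\newcommand{\Let}{\mathbf{let}\;}
\newcommand{\In}{\;\mathbf{in}\;}
\newcommand{\Case}{\mathbf{case}\;}
\newcommand{\Of}{\;\mathbf{of}\;}
\newcommand{\If}{\mathbf{if}\;}
\newcommand{\Then}{\;\mathbf{then}\;}
\newcommand{\Else}{\;\mathbf{else}\;}
\newcommand{\Sample}{\mathbf{sample}}
\newcommand{\Return}{\mathbf{return}}
\newcommand{\Score}{\mathbf{score}}
\newcommand{\Norm}{\mathbf{norm}}
\newcommand{\Stat}{\mathbf{stat}}
\newcommand{\Iterate}{\mathbf{Iterate}}
\newcommand{\Step}{\mathbf{Step}}
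\newcommand{\Out}{\mathbf{Out}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\LN}{\mathcal{L}_{\Norm}}
\newcommand{\LS}{\mathcal{L}_{\Stat}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\fst}{fst}
\DeclareMathOperator{\snd}{snd}
\DeclareMathOperator{\osc}{osc}

\title{Elimination and Approximation in Probabilistic Programs,\\ Without Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the first-order probabilistic language of Sharma and Roy, whose construct $\Stat$ draws from the limiting distribution of a Markov chain. We give a short proof of their theorem that $\Norm$ and $\Score$ are eliminable in the presence of $\Stat$. Our compiler runs a Markov chain on pairs consisting of a value and a weight. Since the weight is part of the state, there is no trace to record and no density to identify. Correctness follows from one structural induction and one elementary lemma about the chain, and the only outside results needed are Tonelli's theorem and Fatou's lemma. The proof covers nested normalization, zero and unbounded scores, and both error cases of $\Norm$. We also derive their second theorem, an error bound for unrolling nested uniformly ergodic chains, from a single inequality about sequencing, with explicit constants.
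\end{abstract}

\section{Introduction}

A probabilistic program describes a Bayesian model in three steps: it draws latent variables with $\Sample$, weights the outcome with $\Score$, and passes to the posterior with $\Norm$. A Markov chain Monte Carlo (MCMC) implementation replaces the last step by a chain that converges to the posterior, and then stops that chain after finitely many transitions. One would like to know that the first replacement is exact and that the second has a controlled error, even when one inference problem is nested inside another.

Sharma and Roy \cite{SR} made both questions precise by adding a construct $\Stat$, for the limit of a Markov chain, to the language of Staton et al.\ \cite{SWY,Sta}. Their Theorem~5.3 says that $\Norm$ and $\Score$ can then be eliminated, in Felleisen's sense \cite{Fel}. Their Section~6 bounds the error of replacing every $\Stat$ by a finite iteration.

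Most of their elimination argument goes into constructing a density. One transformation makes the program return its execution trace, a second extracts a prior on traces, and a third extracts a likelihood function. One induction, using the Radon--Nikodym theorem for kernels, proves absolute continuity. Another identifies the likelihood as the derivative. The density is then passed to the general theory of Metropolis--Hastings chains, and a third induction finishes the proof.

None of this is needed if the program returns its accumulated score next to its value. The required density is then the absolute value of a coordinate. Moreover, the long-run behaviour of the resulting chain can be read directly from its update rule.

\subsection{Contributions}

Sections~\ref{sec:prelim} and~\ref{sec:lang} fix notation and recall the language. In Section~\ref{sec:elim}, we prove eliminability with one auxiliary transformation and one semantic induction, using no Radon--Nikodym theorem and no ergodic theorem. The proof establishes convergence of the chain, which the semantics of $\Stat$ requires and which reversibility alone does not give. In doing so it repairs the treatment of zero scores in \cite{SR} (Remark~\ref{rem:zero}). In Section~\ref{sec:approx}, we prove the error bound by showing that the inequality which handles $\mathbf{let}$ also handles $\Stat$. From \cite{SR} we take only the language and the statements to be proved.

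\section{Related Work}

The two theorems, and the idea of compiling $\Norm$ to an independence Metropolis--Hastings chain, are due to Sharma and Roy \cite{SR}, who rely on Tierney's reversibility criterion \cite{Tie}. We know of no later proof of either theorem. The tools we use are known, and our contribution is the shorter route through them.

Representing a program by a sampler of weighted values is the principle of importance sampling. It is developed semantically by \'Scibior et al.\ \cite{Sci} and Huot et al.\ \cite{Huot}, and our transformation $\W$ is a first-order syntactic version. Keeping a random weight in the state of a chain is the pseudo-marginal idea of Andrieu and Roberts \cite{AR}.

Independence chains driven by the same random numbers merge when the one of larger weight moves. This observation is used by Liu \cite{Liu}, Corcoran and Tweedie \cite{CT}, and Roberts and Rosenthal \cite{RR}, and Deligiannidis et al.\ \cite{DJKW} show that the coupling is maximal. Inequality~\eqref{eq:osc} below is a one-step form of it. It lets us bypass the convergence theorem for general Metropolis--Hastings chains, for which see Forr\'e \cite{For}. Our use of Fatou's lemma with an infinite invariant measure is standard.

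Lemma~\ref{lem:seq} is Dobrushin's contraction inequality \cite{Dob} combined with the triangle inequality. Perturbation bounds for a single uniformly ergodic chain are given by Mitrophanov \cite{Mit} and by Rudolf and Schweizer \cite{RS}. The passage from a finite time horizon to all times is also familiar; see Shardlow and Stuart \cite{SS}. We claim no new bound for a single chain.

\section{Measure-theoretic preliminaries}
\label{sec:prelim}

For a measure $\mu$ and a measurable $h\geq 0$, write $\mu(h)=\int h\,d\mu$, with $0\cdot\infty=0$. The image of $\mu$ under a map $g$ is $g_*\mu$, and $\delta_x$ is the point mass at $x$. For probability measures, $\tv{\mu-\nu}=\sup_B|\mu(B)-\nu(B)|$.

\subsection{Markov kernels}

For a probability kernel $K$, put $Kh(x)=\int h(y)K(x,dy)$ and $\mu K=\int K(x,\cdot)\,\mu(dx)$. When $K$ maps a space to itself, $K^n$ is its $n$-step kernel. We say that a probability measure $\pi$ is \emph{the limit of $(\mu,K)$} if
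\[
  \tv{K^n(x,\cdot)-\pi}\to 0\qquad\text{for $\mu$-almost every $x$.}
\]
For a probability measure $\mu$, there is at most one such $\pi$.

\subsection{The independence sampler}

Let $q$ be a probability measure on a measurable space $X$, and let $w\colon X\to[0,\infty)$ be measurable. The \emph{independence sampler} for $(q,w)$ draws $y\sim q$ and an independent $u$, uniform on $(0,1)$, and moves from $x$ to
\begin{equation}
\label{eq:update}
  F(x)=\begin{cases} y & \text{if } u\,w(x)<w(y),\\ x&\text{otherwise.}\end{cases}
\end{equation}
Thus $F$ is a random map from $X$ to itself, and the transition kernel is given by $Kh(x)=\mathbb{E}\,h(F(x))$.

\section{Language Syntax and Semantics}
\label{sec:lang}

We recall the language $\LN$ of \cite[Section~4]{SR}.

\subsection{Types and terms}

Types are built from $\R$ and $\mathbf 1$ by binary products, countable sums, and the constructor $\mathrm P(\A)$ for probability measures. Each type $\A$ denotes a measurable space $\den{\A}$. \emph{Deterministic} terms $a$ are built from variables, the unit value $*$, pairs, projections (written $\fst$ and $\snd$ here), injections $(j,a)$, case distinctions, and symbols for measurable functions. \emph{Purely probabilistic} terms $t$, which we call \emph{pure}, and \emph{probabilistic} terms $v$ are generated by
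\begin{align*}
 t ::={}& \Sample(a)\mid\Return(a)\mid \Let x=t_0\In t_1\mid \Case a\Of\{(j,x)\Rightarrow t_j\}_j\\
   &\mid\Stat(t_0,\lambda x.t_1)\mid\Norm(v),\\
 v ::={}& t\mid \Score(a)\mid\Let x=v_0\In v_1\mid\Case a\Of\{(j,x)\Rightarrow v_j\}_j .
\end{align*}
Here $\Score(a)$ has type $\mathbf 1$ when $a:\R$, and $\Norm(v)$ has type $\A+\mathbf 1$ when $v:\A$. The term $\Stat(t_0,\lambda x.t_1)$ has type $\A+\mathbf 1$ when $t_0$, $x$ and $t_1$ have type $\A$. The other typing rules are the usual ones. A \emph{program} is a closed pure term. The sublanguage without $\Norm$ and $\Score$ is $\LS$.

\subsection{Semantics}

In an environment $\gamma$, a deterministic term denotes a value $\den a_\gamma$, and a probabilistic term denotes a measure $\den v_\gamma$. Both depend measurably on $\gamma$, and pure terms denote probability measures. The basic clauses are
\begin{gather*}
 \den{\Sample(a)}_\gamma=\den a_\gamma,\qquad
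 \den{\Return(a)}_\gamma=\delta_{\den a_\gamma},\qquad
 \den{\Score(a)}_\gamma=|\den a_\gamma|\,\delta_*,\\
 \den{\Let x=v_0\In v_1}_\gamma=\int\den{v_1}_{\gamma,x}\,\den{v_0}_\gamma(dx),\\
 \den{\Case a\Of\{(j,x)\Rightarrow v_j\}_j}_\gamma=\den{v_j}_{\gamma,x}
   \quad\text{when }\den a_\gamma=(j,x).
\end{gather*}
In $\den{\A+\mathbf 1}$, write $\iota(x)=(0,x)$ for a successful result and $\bot=(1,*)$ for the error value. With $Z=\den v_\gamma(\den\A)$ and $K(x,\cdot)=\den{t_1}_{\gamma,x}$, the remaining clauses are
\begin{align*}
 \den{\Norm(v)}_\gamma&=\begin{cases}\iota_*\den v_\gamma/Z&\text{if }0<Z<\infty,\\ \delta_\bot&\text{otherwise,}\end{cases}\\
 \den{\Stat(t_0,\lambda x.t_1)}_\gamma&=\begin{cases}\iota_*\pi&\text{if $(\den{t_0}_\gamma,K)$ has limit $\pi$,}\\ \delta_\bot&\text{if it has no limit.}\end{cases}
\end{align*}
Limits are in total variation, as in \cite[Appendix~A]{SR}. Our proofs apply unchanged if they are taken setwise.

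\section{Eliminability of scoring and normalization}
\label{sec:elim}

\subsection{Expressibility}

For the two languages at hand, Felleisen's notion, as used in \cite{SR}, reads as follows.

\begin{definition}[Eliminability]
\label{def:elim}
We call $\Norm$ and $\Score$ \emph{eliminable} if some computable map $\Phi$ from $\LN$-phrases to $\LS$-phrases
\begin{enumerate}
 \item sends programs to programs;
 \item commutes with every construct of $\LS$; and
 \item satisfies $\den{\Phi(t)}=\den t$ for every program $t$.
\end{enumerate}
\end{definition}

\subsection{Compiling away ``norm'' and ``score''}

\begin{theorem}[Eliminability; {\cite[Theorem~5.3]{SR}}]
\label{thm:elim}
In $\LN$, both $\Norm$ and $\Score$ are eliminable.
\end{theorem}

Figure~\ref{fig:compiler} defines the compiler $\Phi$ together with a transformation $\W$. The latter turns a probabilistic term of type $\A$ into a pure term of type $\A\times\R$, whose second component is the product of the scores. For such a pair $z$, we write
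\[
  w(z)=|\snd z|.
\]
Conditionals, and $\mathbf{let}$ with a pair pattern, are the usual abbreviations. The compiler adds only a fixed list of primitives: $0$, $1$, multiplication, absolute value, the test $<$, and the uniform distribution $\mathrm{Unif}$ on $(0,1)$. In particular, it never asks for a function symbol that names the denotation of a term.

\begin{figure}[t]
\emph{(a) Weighted sampler.} The first clause is used for pure terms $t$, and the others for terms that are not pure.
\begin{align*}
 \W(t)&=\Let x=\Phi(t)\In\Return(x,1)\\
 \W(\Score(a))&=\Return(*,a)\\
 \W(\Let x=v_0\In v_1)&=\Let(x,r)=\W(v_0)\In\\
   &\qquad\Let(y,s)=\W(v_1)\In\Return(y,r\cdot s)\\
 \W(\Case a\Of\{(j,x)\Rightarrow v_j\}_j)&=\Case a\Of\{(j,x)\Rightarrow\W(v_j)\}_j
\end{align*}
\emph{(b) Compiler.} $\Phi$ fixes deterministic terms and commutes with $\Sample$, $\Return$, $\mathbf{let}$, $\mathbf{case}$ and $\Stat$. In addition,
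\begin{align*}
 \Phi(\Score(a))&=\Return(*),\\
 \Phi(\Norm(v))&=\Let s=\Stat\bigl(\W(v),\lambda x.\Step(v,x)\bigr)\In\Return(\Out(s)),
\end{align*}
where
\begin{align*}
 \Step(v,x)&=\Let y=\W(v)\In\Let u=\Sample(\mathrm{Unif})\In\\
   &\qquad\Return\bigl(\If u\cdot w(x)<w(y)\Then y\Else x\bigr),\\
 \Out(s)&=\Case s\Of\bigl\{(0,z)\Rightarrow\If 0<w(z)\Then(0,\fst z)\Else\bot,\ \ (1,z)\Rightarrow\bot\bigr\}.
\end{align*}
\caption{The compiler. Variables introduced on the right-hand sides are fresh. The clause for $\Phi(\Score(a))$ only makes $\Phi$ total on phrases; it is never reached when compiling a program.}
\label{fig:compiler}
\end{figure}

We need two lemmas. The first describes the chain, and the second relates it to the language.

\begin{lemma}[Limit of the independence sampler]
\label{lem:chain}
Let $K$ be the independence sampler for $(q,w)$. Put $m(dx)=w(x)\,q(dx)$ and $Z=m(X)$.
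\begin{enumerate}
 \item[(a)] If $0<Z<\infty$, then $(q,K)$ has limit $m/Z$.
 \item[(b)] If $Z=\infty$, then $(q,K)$ has no limit.
 \item[(c)] If $Z=0$, then any limit of $(q,K)$ is concentrated on $\{w=0\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Correctness]
\label{lem:correct}
Let $v$ be a probabilistic term of type $\A$, and let $\gamma$ be an environment.
\begin{enumerate}
 \item[(i)] If $v$ is pure, then $\den{\Phi(v)}_\gamma=\den v_\gamma$.
 \item[(ii)] For every measurable $f\colon\den\A\to[0,\infty]$,
 \[
   \int w(z)\,f(\fst z)\,\den{\W(v)}_\gamma(dz)=\den v_\gamma(f).
 \]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:elim}]
The map $\Phi$ is a structural recursion that inserts fixed pieces of syntax, so it is computable. By inspection, it preserves types, introduces no free variables, and emits neither $\Norm$ nor $\Score$. This gives condition~1 of Definition~\ref{def:elim}. Condition~2 is part of the definition of $\Phi$, and condition~3 is Lemma~\ref{lem:correct}(i).
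\end{proof}

\subsubsection{The chain has the right limit}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
The probability of accepting $y$ from $x$ in \eqref{eq:update}, multiplied by $w(x)$, is $c(x,y)=\min\{w(x),w(y)\}$. So for measurable $h\geq0$,
\[
 m(Kh)=\iint\Bigl[c(x,y)\,h(y)+\bigl(w(x)-c(x,y)\bigr)h(x)\Bigr]q(dx)\,q(dy)=m(h),
\]
where we exchanged $x$ and $y$ in the first summand, by Tonelli's theorem. Thus $mK=m$, whatever the value of $Z$. For $b>0$, let $X_b=\{w\leq b\}$. These sets increase to $X$.

(a) If $w(y)>ub$, the map $F$ sends all of $X_b$ to the single point $y$. Otherwise $w(y)\leq b$, and $F$ maps $X_b$ into itself. Since $Z>0$, the second alternative has probability $\theta_b<1$. Writing $\osc_b h=\sup_{x,x'\in X_b}|h(x)-h(x')|$, we obtain, for bounded measurable $h$,
\begin{equation}
\label{eq:osc}
  \osc_b(Kh)\leq\theta_b\osc_b h .
\end{equation}
Hence $|K^n(x,B)-K^n(x',B)|\leq\theta_b^n$ for all measurable $B$ and all $x,x'\in X_b$. Average over $x'$ with respect to the invariant probability measure $\pi=m/Z$, using the trivial bound $1$ when $x'\notin X_b$. This gives
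\[
  \tv{K^n(x,\cdot)-\pi}\leq\theta_b^n+\pi(X\setminus X_b)\qquad(x\in X_b).
\]
Letting $n\to\infty$ and then $b\to\infty$ proves convergence from every $x$.

(b) Suppose that $\pi$ is a limit, and choose $b$ with $\pi(X_b)>0$. Then $K^n(x,X_b)\to\pi(X_b)$ for $q$-almost every $x$, and hence for $m$-almost every $x$. By Fatou's lemma and invariance,
\[
  Z\,\pi(X_b)\leq\liminf_n\int K^n(x,X_b)\,m(dx)=m(X_b)\leq b,
\]
which contradicts $Z=\infty$.

(c) Here $w=0$ $q$-almost everywhere, so proposals are almost surely rejected and $K^n(x,\cdot)=\delta_x$. A limit must therefore be $\delta_x$ for some $x$ with $w(x)=0$.
\end{proof}

\subsubsection{The compiler preserves semantics}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
We use structural induction on $v$, for all $\gamma$ at once. For each term we prove (i) before (ii).

(i) The semantics is compositional, and $\Phi$ commutes with every pure construct except $\Norm$. So only $v=\Norm(v_0)$ needs an argument. Put $q=\den{\W(v_0)}_\gamma$. The term $\Step(v_0,x)$ is a transcription of \eqref{eq:update}, so it denotes the independence sampler $K$ for $(q,w)$. With $m$ and $Z$ as in Lemma~\ref{lem:chain}, statement (ii) for $v_0$ says that $\fst_*m=\den{v_0}_\gamma$. In particular, $Z$ is the total mass of $\den{v_0}_\gamma$.

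If $0<Z<\infty$, the $\Stat$ term denotes $\iota_*m/Z$, by Lemma~\ref{lem:chain}(a). Since $m\{w=0\}=0$, applying $\Out$ yields $\iota_*\den{v_0}_\gamma/Z$. If $Z\in\{0,\infty\}$, then by Lemma~\ref{lem:chain}(b) and~(c) the $\Stat$ term almost surely returns either $\bot$ or a state of weight zero, and applying $\Out$ yields $\delta_\bot$. In each case the result is $\den{\Norm(v_0)}_\gamma$.

(ii) For a pure term, the weight is $1$ and the claim follows from (i). For $\Score(a)$, both sides equal $|\den a_\gamma|\,f(*)$. For a $\mathbf{case}$ term, apply the inductive hypothesis to the selected branch. For $v=(\Let x=v_0\In v_1)$, the left-hand side is
\begin{align*}
 &\int|r|\left(\int|s|\,f(y)\,\den{\W(v_1)}_{\gamma,x}(d(y,s))\right)\den{\W(v_0)}_\gamma(d(x,r))\\
 &\qquad=\int|r|\,\den{v_1}_{\gamma,x}(f)\,\den{\W(v_0)}_\gamma(d(x,r))
 =\int\den{v_1}_{\gamma,x}(f)\,\den{v_0}_\gamma(dx)=\den v_\gamma(f),
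\end{align*}
by the inductive hypothesis for $v_1$ and then for $v_0$.
\end{proof}

\begin{remark}
\label{rem:zero}
It matters that \eqref{eq:update} can leave a state of weight zero. The compiler in \cite[Figure~3]{SR} rejects whenever the current or the proposed likelihood vanishes. Consider
\[
 \Norm\bigl(\Let x=\Sample(\tfrac12\delta_0+\tfrac12\delta_1)\In\Let y=\Score(x)\In\Return(x)\bigr),
\]
which denotes $\delta_{\iota(1)}$. Under that rule both possible initial traces are absorbing, so there is no common limit and $\Stat$ returns $\bot$. Under \eqref{eq:update}, the chain moves to the state of weight $1$ and stays there.
\end{remark}

\section{Approximate compilation by unrolling}
\label{sec:approx}

\subsection{Finite iteration of $\Stat$ terms}

Let $P$ be an $\LS$-program, and let $\Stat(t_{0i},\lambda x.t_{1i})$, for $i\in I$, be the occurrences of $\Stat$ in $P$. Finite unrolling \cite{AYC,SR} is defined by
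\begin{align*}
 \Iterate^0(t_0,\lambda x.t_1)&=t_0,\\
 \Iterate^{n+1}(t_0,\lambda x.t_1)&=\Let x=\Iterate^n(t_0,\lambda x.t_1)\In t_1 .
\end{align*}
Fix step counts $N_i\in\N$. For a subterm $t$ of $P$, let $t'$ be obtained by recursively replacing each occurrence $i$ with
\[
  \Let x=\Iterate^{N_i}(t_{0i}',\lambda x.t_{1i}')\In\Return(0,x).
\]
The final injection, left implicit in \cite{SR}, gives $t'$ the same type as $t$.

\begin{definition}[Uniform ergodicity]
\label{def:ue}
Occurrence $i$ is \emph{uniformly ergodic} with constants $C_i\geq0$ and $\rho_i\in[0,1)$ if the following holds in every environment $\gamma$. For the kernel $K(x,\cdot)=\den{t_{1i}}_{\gamma,x}$, there is a probability measure $\pi$ such that
\[
  \tv{K^n(x,\cdot)-\pi}\leq C_i\rho_i^n\qquad\text{for all $x$ and all $n\in\N$.}
\]
\end{definition}

In that case the occurrence denotes $\iota_*\pi$. Nothing is assumed about the kernels of the unrolled terms $t_{1i}'$.

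\subsection{Quantitative error bounds}

\begin{theorem}[Error bound; {\cite[Section~6.2]{SR}}]
\label{thm:bound}
Suppose that each occurrence $i\in I$ is uniformly ergodic with constants $C_i,\rho_i$. Then there are finite constants $C_i'$, independent of the step counts, such that
\[
  \tv{\den P-\den{P'}}\leq\sum_{i\in I}C_i'\rho_i^{N_i}.
\]
Explicitly, choose integers $k_j\geq1$ with $C_j\rho_j^{k_j}\leq\frac14$. One may take $C_i'=C_i\prod_j 2k_j$, where $j$ ranges over the finitely many occurrences whose transition term $t_{1j}$ contains occurrence $i$.
\end{theorem}

The proof uses one inequality. For probability kernels $K,L$ between the same two spaces, put
\[
 d(K,L)=\sup_x\tv{K(x,\cdot)-L(x,\cdot)},\qquad
 \tau(K)=\sup_{x,x'}\tv{K(x,\cdot)-K(x',\cdot)}\leq1 .
\]

\begin{lemma}[Sequencing]
\label{lem:seq}
For probability measures $\mu$ and $\nu$,
\[
  \tv{\mu K-\nu L}\leq\tau(K)\,\tv{\mu-\nu}+d(K,L).
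\]
\end{lemma}

\begin{proof}
For measurable $B$, the function $h=K(\cdot,B)$ takes its values in an interval $[a,a+\tau(K)]$. Hence
\[
 |\mu K(B)-\nu K(B)|=\left|\int_a^{a+\tau(K)}\bigl(\mu\{h>s\}-\nu\{h>s\}\bigr)\,ds\right|\leq\tau(K)\,\tv{\mu-\nu}.
\]
Add to this the bound $|\nu K(B)-\nu L(B)|\leq d(K,L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
For a pure subterm $t$ of $P$, let $e(t)=\sup_\gamma\tv{\den t_\gamma-\den{t'}_\gamma}$. This error is zero for $\Sample$ and $\Return$. For $\mathbf{case}$ and $\mathbf{let}$, it is at most the sum of the errors of the immediate subterms: $\mathbf{case}$ selects the same branch on both sides, and $\mathbf{let}$ is covered by Lemma~\ref{lem:seq}. We claim that
\begin{equation}
\label{eq:stat}
  e\bigl(\Stat(t_{0i},\lambda x.t_{1i})\bigr)\leq C_i\rho_i^{N_i}+2k_i\,e(t_{1i}).
\end{equation}
The theorem then follows by structural induction, since the contribution $C_i\rho_i^{N_i}$ is multiplied by $2k_j$ once for each transition term $t_{1j}$ that encloses it.

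To prove \eqref{eq:stat}, fix $\gamma$. Let $K$ and $L$ be the kernels of $t_{1i}$ and $t_{1i}'$, and let $\pi$ be as in Definition~\ref{def:ue}. Put $\varepsilon=e(t_{1i})$ and $D_n=d(K^n,L^n)$, so that $D_0=0$ and $D_1\leq\varepsilon$. Lemma~\ref{lem:seq}, applied to $n$ steps followed by $k$ steps, gives
\[
  D_{n+k}\leq\tau(K^k)\,D_n+D_k .
\]
Taking $k=1$ shows that $D_n\leq n\varepsilon$. Taking $k=k_i$, for which $\tau(K^k)\leq2C_i\rho_i^k\leq\frac12$, then shows that $D_{n+k_i}\leq\frac12D_n+k_i\varepsilon$. So the bound $D_n\leq2k_i\varepsilon$ holds for $n<k_i$ and passes from $n$ to $n+k_i$; hence it holds for all $n$. Therefore
\[
  \tv{L^{N_i}(x,\cdot)-\pi}\leq C_i\rho_i^{N_i}+2k_i\varepsilon\qquad\text{for every }x.
\]
Averaging over $x\sim\den{t_{0i}'}_\gamma$ and applying $\iota$ proves \eqref{eq:stat}.
\end{proof}

\begin{remark}
As in the proof in \cite{SR}, the constants $C_i$ and $\rho_i$ do not depend on the environment. This reading of the hypothesis is forced. Draw an integer $\ell\geq1$ with probability $1/(\ell(\ell+1))$, and then apply $\Stat$ to the deterministic chain $x\mapsto\max\{\min\{x,\ell\}-1,0\}$ started at $\ell$. For each $\ell$, this chain is uniformly ergodic with $C=2^\ell$ and $\rho=\frac12$. Yet unrolling it $N$ times gives total error $\Pr(\ell>N)=1/(N+1)$, which does not decay geometrically.
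\end{remark}

\section{Summary and Discussion}

To compile $\Norm$ into $\Stat$, it is enough for the chain to remember a value and its weight. This choice replaces the trace, prior and likelihood transformations by the four clauses of $\W$, and it removes the arguments about $\sigma$-finiteness, absolute continuity and Radon--Nikodym derivatives. The sets $\{w\leq b\}$ then settle both convergence for a finite positive normalizing constant and its failure for an infinite one. For the error bound, the sequencing inequality takes the place of the separate continuity, contraction and perturbation results of \cite{SR}.

The chains produced by our compiler need not be uniformly ergodic, so Theorem~\ref{thm:bound} does not automatically apply to them. The same is true of the original compiler. We have not addressed Sharma and Roy's question of how far uniform ergodicity can be weakened for nested programs.

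\end{document}
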